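# The Price of the Iterated Logarithm in Anytime Batched Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin et al. (2021) attain the Lai–Robbins regret rate $C^*\log T$ without knowing the horizon $T$, using $\mathcal O(\log\log T\cdot\mathrm{ilog}^\alpha T)$ batches for any fixed $\alpha\ge3$. We determine what $\alpha$ costs at finite horizons. We consider a fixed number of arms from a one-parameter exponential family, with means in a known compact interval, and bounds $R_T\le C^*\log T+A(\Delta)$ that hold for all $T$, where $\Delta$ is the smallest gap.

With $\log\log T\cdot\mathrm{ilog}^\alpha T$ batches, the best additive term is a tower of exactly $\alpha$ exponentials in $1/\Delta$. The lower bound holds along a sequence of gaps tending to zero. We also find the constant at the top of the tower. For Gaussian arms with means in $[0,1]$, it is $1$ for static grids and $1/4$ for adaptive grids whose batches are counted in expectation. For a polynomial additive term, $\Theta(\log T/\log\log T)$ batches are necessary and sufficient. These results follow from one sharp tradeoff among the batch budget, the second-order regret term and the additive term.

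## 1 Introduction

In a batched bandit problem, a learner fixes a block of pulls and sees their rewards only when the block ends. This models experiments in which looking at the data is slow or expensive. When the duration of the experiment is unknown, the learner needs an anytime algorithm, one that controls both the regret and the number of batches at every horizon.

We consider $K\ge2$ arms whose reward distributions belong to a known one-parameter exponential family. An *instance* is a vector of means $\mu\in I^K$ with a unique largest entry $\mu^*$, where $I$ is a known compact interval. Let $\Delta_i=\mu^*-\mu_i$, let $\Delta=\Delta(\mu)$ be the smallest positive gap, and let $N_i(T)$ count the pulls of arm $i$ in the first $T$ rounds. The regret and the constant of Lai & Robbins (1985) are

$$R_T(\mu)=\sum_i\Delta_i\,\mathbb E_\mu N_i(T),\qquad C^*(\mu)=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu^*)}.$$

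The BABA algorithm of Jin et al. (2021) satisfies $R_T/\log T\to C^*$ on a static grid of $\mathcal O(\log\log T\cdot\mathrm{ilog}^\alpha T)$ batches, where $\mathrm{ilog}^\alpha$ is the $\alpha$-fold iterated logarithm. The same paper proves that $\mathcal O(\log\log T)$ static batches do not suffice. In these statements, raising $\alpha$ reduces the batch count and leaves the regret guarantee unchanged.

Fully sequential algorithms can offer more than a limit. For example, the regret of IMED is at most the optimal logarithmic term of its model plus a constant (Honda & Takemura, 2015). To measure the corresponding constant for a batched algorithm, define its *additive term*

$$A(\delta)=\sup\{R_T(\mu)-C^*(\mu)\log T:\ T\ge1,\ \Delta(\mu)\ge\delta\}.\tag{1}$$

We ask two questions.

*How small can the additive term be with BABA's number of batches?*

*How many batches make it polynomial in the inverse gap?*

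**Contributions.** The family, $I$ and $K$ are fixed throughout.

- **(Lower Bound)** With $\mathcal O(\log\log T\cdot\mathrm{ilog}^\alpha T)$ batches and $\alpha\ge3$, the term $A(\delta)$ is at least a tower of $\alpha$ exponentials in $\Omega(1/\delta)$ along a sequence $\delta\to0$. A polynomial $A$ requires $\Omega(\log T/\log\log T)$ batches. Both bounds allow randomized algorithms and adaptive grids, and restrict the expected batch count on only one fixed instance.
- **(Upper Bound)** We give an algorithm that matches both bounds and comes arbitrarily close to the constant at the top of the tower.
- **(General Tradeoff)** For regular budgets between these extremes, the optimal $\log A$ is given by a Legendre transform of the grid spacing. We also determine exactly how a second-order regret term can be exchanged for a smaller additive term. A large enough second-order term removes the tower.

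The table shows the optimal $A(\delta)$ for Gaussian arms with known variance and $I=[0,1]$. Here $\exp^{(\alpha)}$ is the $\alpha$-fold exponential. In the first two rows the coefficient of $1/\delta$ is a threshold: every larger coefficient is achievable as $\delta\to0$, and no smaller one is.

| Batches, up to a factor $1+o(1)$ | Static grid | Adaptive grid |
|---|---|---|
| $\log\log T\cdot\mathrm{ilog}^\alpha T$ | $\exp^{(\alpha)}(1/\delta)$ | $\exp^{(\alpha)}(1/(4\delta))$ |
| $\sqrt{\log T}$ | $\exp(2/\delta)$ | $\exp(1/(8\delta))$ |
| $\log T/\log\log T$ | polynomial | polynomial |

## 2 Preliminaries

### 2.1 Previous Results

**MAB.** KL-UCB has a finite-time bound with an $\mathcal O(\sqrt{\log T})$ remainder (Cappé et al., 2013), and IMED has a remainder bounded above. Garivier et al. (2019) prove second-order lower bounds for sequential algorithms with uniformly controlled regret. We borrow their device of moving the alternative instance toward a tie as $T$ grows, and combine it with the likelihood-ratio argument of Lai & Robbins (1985).

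**Batched MAB.** Perchet et al. (2016) and Gao et al. (2019) prove minimax and gap-dependent lower bounds for a known horizon. These do not track the constant $C^*$. With a known horizon, asymptotic optimality takes a constant expected number of batches (Jin et al., 2020; Ren et al., 2024).

**Anytime Algorithms.** The closest work is Jin et al. (2021), which followed the study of doubling tricks by Besson & Kaufmann (2018). Its lower bound concerns static grids and does not bound the additive term. Kalkanlı & Özgür (2021) obtain regret $\mathcal O(\sum_i\log T/\Delta_i)$ with $\mathcal O(\log\log T)$ expected adaptive batches, but without the optimal leading constant. The towers found here arise from insisting on that constant.

### 2.2 Exponential Families

We index the family by its mean. The density is $p_x(r)=\exp(\xi(x)r-\psi(\xi(x)))$, the variance is $V(x)$, and

$$\mathrm{kl}(x,y)=\int_x^y\frac{t-x}{V(t)}\,dt.$$

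All intervals of means below are nondegenerate, compact and contained in the interior of the range of means. On such an interval $J$ we have $0<V_-\le V\le V_+$, so

$$\frac{(x-y)^2}{2V_+}\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{2V_-}.\tag{2}$$

Define

$$\gamma(J)=\inf_{x<y\text{ in }J}\frac{y-x}{V(y)\,\mathrm{kl}(x,y)},\qquad\gamma=\gamma(I).$$

For Gaussian arms, $\gamma=2/|I|$. The ratio is continuous and diverges as $y-x\to0$. Hence $\gamma>0$, and $\gamma(J)\to\gamma$ as $J\downarrow I$. The ratio also equals $\partial_y\log\mathrm{kl}(x,y)$, which gives

$$\mathrm{kl}(x,y')\ge\big(1+\gamma(J)(y'-y)\big)\,\mathrm{kl}(x,y)\qquad(x<y<y'\text{ in }J).\tag{3}$$

Now let $J$ contain $I$ in its interior. Write $[\cdot]$ for projection onto $J$, which we call clipping, and put $\mathrm{kl}_+(x,y)=\mathrm{kl}(x,y)\mathbb 1(x\le y)$.

Let $\widehat\mu_n$ be the average of $n$ independent rewards with mean $x$. The maximal Chernoff inequality (see Ménard & Garivier, 2017) states that $\mathbb P(\exists n\ge N:\widehat\mu_n\le t)\le e^{-N\mathrm{kl}(t,x)}$ for $t\le x$, and likewise for the upper tail. In particular,

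$$\mathbb P\big(n\,\mathrm{kl}([\widehat\mu_n],x)\ge z\big)\le2e^{-z}.\tag{4}$$

**Proposition 1.** *For $\eta\in(0,1)$ there are $c_0,C>0$, depending only on $\eta,I,J$ and the family, with the following property. Let $x<y$ lie in $I$ and put $d=\mathrm{kl}(x,y)$. For independent rewards with mean $x$, let $W_n$ be the log-likelihood ratio of $x$ to $y$ after $n$ rewards, and let $\ell_n=n\,\mathrm{kl}_+([\widehat\mu_n],y)$, with $\ell_0=W_0=0$. For $N\ge1$ and $z\ge0$, with probability at least $1-CN^2e^{-c_0z}$, all $0\le m<n\le N$ satisfy*

$$|\ell_n-W_n|\le z,\qquad|\ell_n-\ell_m-(n-m)d|\le\eta(n-m)d+z.\tag{5}$$

The proof is in Appendix A.

### 2.3 Notations

At time $t_{k-1}$, an algorithm chooses the next batch end $t_k$ and the ordered list of arms for rounds $t_{k-1}+1,\dots,t_k$. It may use a random seed and the rewards up to time $t_{k-1}$. This is the *adaptive* model. In the *static* model the $t_k$ are deterministic. Let $B_T$ be the number of batches that meet $[1,T]$, and put

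$$\kappa=2\ \text{ in the static model},\qquad\kappa=\tfrac12\ \text{ in the adaptive model}.$$

A *mesh* is a continuously differentiable, concave, nondecreasing function $h:[0,\infty)\to[1,\infty)$ with $h(u)=o(u)$. It describes the spacing of batches on the scale $u=\log T$. Define

$$b(u)=\int_0^u\frac{dv}{h(v)},\qquad k(h)=\liminf_{u\to\infty}\frac{h(u)}{\log u},\qquad\Psi_\lambda(\delta)=\sup_{u\ge0}\{\lambda h(u)-\gamma\delta u\}.$$

The batch budget of the mesh is $b(\log T)$. For $\lambda\ge0$, the function $\Psi_\lambda$ is finite, nonnegative and nonincreasing on $(0,\infty)$, and $\Psi_0=0$. Concavity gives $uh'(u)\le h(u)$.

For $\theta,\lambda\ge0$, we study the guarantee

$$R_T(\mu)\le C^*(\mu)\big(\log T+\theta\,h(\log T)\big)+A_0\,\Delta^{-M}e^{\Psi_\lambda(\Delta)}\quad\text{for all }T\text{ and }\mu.\tag{6}$$

We will show that its threshold is $\theta+\lambda=\kappa$.

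## 3 The Proposed Algorithm

### 3.1 Overview

We call the algorithm TRACE (Test, Review And Commit in Epochs). It keeps an incumbent arm and tests it at the start of each epoch. Testing a candidate and resampling after a failed test follow BABA. The new features are a deliberately low test threshold and a review whose size grows exponentially with the missing evidence.

Fix $\theta+\lambda>\kappa$ and put

$$\epsilon=\min\Big\{\frac12,\frac{\theta+\lambda-\kappa}6\Big\},\qquad\epsilon'=\frac{\epsilon}{1+\lambda},\qquad\eta=\frac\epsilon{40}.$$

Choose $J$ with $\gamma(J)>\gamma/(1+\epsilon')$. Take $c_0$ from Proposition 1 and set $\sigma=\min\{c_0\eta/4,1/8\}$.

In the static model, let $s=2$ and $U=0$. In the adaptive model, let $s=1$ and draw $U$ uniformly from $[0,1]$. Such a random shift is standard in online bidding (Chrobak et al., 2008). Define

$$u_j=b^{-1}(s(j+U)),\qquad h_j=h(u_j),\qquad T_j=\lceil e^{u_j}\rceil,\qquad P_j=\lceil e^{u_j/4}\rceil,$$

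$$w_j=u_j+(s-\lambda+4\epsilon)h_j.$$

We have $sh_j\le u_{j+1}-u_j\le sh_{j+1}$, and $h(u)/u$ decreases to zero. Therefore, uniformly in $U$,

$$u_{j+1}\sim u_j\sim w_j,\qquad h_{j+1}\sim h_j,\qquad u_{j+1}-u_j\sim w_{j+1}-w_j\sim sh_j.\tag{7}$$

We use only meshes with $h\to\infty$, so $T_{j+1}/T_j\to\infty$.

Epoch $j\ge j_0$ occupies the rounds $(T_j,T_{j+1}]$. The index $j_0$ is a sufficiently large constant, independent of $\mu$ and $U$.

Some pulls are designated *probes*. Let $n_{i,j}$ be the number of probes of arm $i$ up to time $T_j$, and let $\widehat\mu_{i,n}$ be the mean of its first $n$ probes. The first batch ends at $T_{j_0}$. It plays an arbitrary arm $a_{j_0-1}$ and finishes with one probe of every arm.

### 3.2 Detailed Design

Epoch $j$ starts with incumbent $a=a_{j-1}$.

**Step I (Test).** Let $y_j$ be the clipped mean of the first $\lceil T_j/2\rceil$ rewards of $a$ in the preceding batch. For $i\ne a$, compute

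$$Z_{i,j}=n_{i,j}\,\mathrm{kl}_+([\widehat\mu_{i,n_{i,j}}],y_j),\qquad D_{i,j}=w_j-Z_{i,j}.$$

Arm $i$ is *flagged* if $D_{i,j}>\epsilon h_j$. Put $L_{i,j}=\lceil e^{\sigma D_{i,j}}\rceil$ for a flagged arm and $L_{i,j}=0$ otherwise. Let $L_j=\max_iL_{i,j}$. Since $D_{i,j}\le w_j\le2u_j$, we have $L_j\le P_j$.

**Purpose.** The target $w_j$ is about $\lambda h_j$ below $\log T_{j+1}$, which saves exploration. By (3), a true gap $\Delta$ restores about $\gamma\Delta u_j$ of the error exponent. The largest difference between these two quantities is $\Psi_\lambda(\Delta)$.

**Step II (Review).** If $L_j>0$, run a batch of length $KP_j$. Pull every arm $L_j$ times and fill the remaining rounds with $a$. Compute each arm's clipped mean from its $L_j$ fresh rewards, and put $r_j=\sqrt{6V_+u_j/L_j}$. If the largest mean exceeds that of $a$ by more than $2r_j$, its arm becomes $a_j$. Otherwise $a_j=a$.

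If $L_j=0$, set $a_j=a$. In that case the static version fills the whole batch with $a$, and the adaptive version skips it.

**Purpose.** A small shortfall triggers a cheap review. A large shortfall triggers one that can resolve a very small gap.

**Step III (Commit).** Run one batch until $T_{j+1}$. Play $a_j$ throughout, except for probes placed at the very end. The new probe counts are $n_{a,j+1}=n_{a,j}$ and, for $i\ne a$,

$$n_{i,j+1}=\begin{cases}\min\{P_{j+1},\,L_{i,j}n_{i,j}\}&\text{if }i\text{ is flagged},\\[2pt]\min\{P_{j+1},\,\lfloor n_{i,j}\max(1,w_{j+1}/Z_{i,j})\rfloor\}&\text{otherwise}.\end{cases}$$

For large $j_0$, this batch plays $a_j$ at least $\lceil T_{j+1}/2\rceil$ times before its first probe.

**Purpose.** The second rule extrapolates the current evidence to the next target, in the spirit of multistage testing (Lorden, 1983). It corrects past fluctuations, so the error is small relative to $h_j$ even when $h_j\ll\sqrt{u_j}$.

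## 4 Main Results

### 4.1 Upper Bound

**Theorem 2.** *Let $\theta,\lambda\ge0$ and $\theta+\lambda>\kappa$. There are $k_0$ and $M$ such that, for every mesh with $k(h)>k_0$, TRACE satisfies (6) with some constant $A_0$. Its batch count satisfies*

$$B_T\le b(\log T)+1\quad\text{(static)},\qquad\mathbb E_\mu B_T\le b(\log T)+A_0\Delta^{-M}\quad\text{(adaptive)}.$$

### 4.2 Lower Bound

**Theorem 3.** *Let $\theta,\lambda\ge0$ and $\theta+\lambda<\kappa$. There is an instance $\nu$, and for every $M\ge1$ a constant $k_0$, with the following property. If $h$ is a mesh with $k(h)>k_0$, no algorithm in the corresponding model satisfies all of:*

*(a) $\liminf_{T\to\infty}\mathbb E_\nu B_T/b(\log T)\le1$;*

*(b) $R_T(\nu)\le C^*(\nu)(\log T+\theta h(\log T))+o(h(\log T))$;*

*(c) for some $A_0$, $R_T(\mu)\le A_0(\Delta^{-1}\log T)^Me^{\Psi_\lambda(\Delta)}$ for all $T\ge3$ and all instances $\mu$.*

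The proof is in Appendix B. Since $C^*(\mu)=\mathcal O(1/\Delta)$, guarantee (6) implies (b) and (c). Thus, whenever $h(u)/\log u\to\infty$, guarantee (6) is achievable with $(1+o(1))b(\log T)$ batches if $\theta+\lambda>\kappa$, and is impossible if $\theta+\lambda<\kappa$.

Say that an algorithm *meets the budget* $\bar B$ if $\limsup_T\mathbb E_\mu B_T/\bar B(T)\le1$ on every instance. The next result is proved in Appendix C.

**Corollary 4.** *In (i) and (ii), the infimum is over the algorithms of the given model that meet the budget.*

*(i) For $\bar B(T)=c\log\log T\cdot\mathrm{ilog}^\alpha T$, with $c>0$ and an integer $\alpha\ge3$,*

$$\inf\ \limsup_{\delta\to0}\ \delta\cdot\mathrm{ilog}^\alpha A(\delta)=\frac{\kappa}{c\gamma}.$$

*(ii) For $\bar B(T)=(\log T)^\beta$, with $0<\beta<1$,*

$$\inf\ \limsup_{\delta\to0}\ \delta^{(1-\beta)/\beta}\log A(\delta)=\kappa^{1/\beta}\Big(\frac{1-\beta}{\beta\gamma}\Big)^{(1-\beta)/\beta}.$$

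*(iii) For every $c>0$, some static algorithm meets the budget $c\log T/\log\log T$ and has $A(\delta)$ bounded by a polynomial in $1/\delta$. Every adaptive algorithm with such an additive term has $\mathbb E_\nu B_T=\Omega(\log T/\log\log T)$ on some instance $\nu$.*

**Comparison with Previous Work.** Part (i) applies to BABA and to any other algorithm with its batch count. Each increase of $\alpha$ adds one exponential to the best possible additive term.

The lower bound in (i) survives the usual remainders. Adding $\mathrm{poly}(1/\Delta)(\log T)^p$ with $p<1$ to the benchmark in (1) preserves conditions (b) and (c). To replace the tower by a polynomial, one must take $\lambda=0$ in (6). The threshold second-order term is then

$$\frac{\kappa\,C^*\log T}{c\,\mathrm{ilog}^\alpha T},$$

which is smaller than the leading term only by an iterated logarithm.

## 5 Theoretical Analysis

This section proves Theorem 2. Label the best arm $1$, and write $d_i=\mathrm{kl}(\mu_i,\mu_1)$ and $\Psi=\Psi_\lambda(\Delta)$. We condition on $U$ unless stated otherwise. We may generate each arm's probes from a separate i.i.d. sequence and all other rewards independently.

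Constants $C$ do not depend on $\mu,j,T$ or $U$. The symbol $\mathrm{poly}$ denotes a bound $C\Delta^{-M}$ whose degree does not depend on $h$. We use (7) with $j_0$ as large as needed.

### 5.1 Analysis of Batch Complexity

Let $T\in(T_j,T_{j+1}]$. The static version has begun at most $2j+1\le b(\log T)+1$ batches. The adaptive version has begun at most $j+1\le b(\log T)+1$ batches other than reviews. Its expected total number of reviews is at most $\mathrm{poly}$, by Lemma 3 below. For $T\le T_{j_0}$, both versions use one batch.

### 5.2 Analysis of Regret

Put $Q=\sum_{j\ge j_0}T_{j+1}\mathbb P(a_j\ne1)$. The expected number of suboptimal pulls that are not probes is at most

$$C+2Q+K\sum_j\mathbb EL_j.$$

By Lemmas 1 and 3, this is at most $\mathrm{poly}\cdot e^\Psi$.

To count the probes, let $u=\log T$ be large and let $j^*=\max\{j:u_j\le u+1\}$. The probes of epoch $j^*$ occur after round $T_{j^*+1}/2>T$. Hence arm $i$ has been probed at most $n_{i,j^*}$ times by round $T$. Lemma 4 gives

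$$\mathbb En_{i,j^*}\le\frac{u_{j^*}+(s-\lambda+5\epsilon)h_{j^*}}{d_i}+\mathrm{poly}\cdot e^\Psi,$$

where $h_{j^*}\sim h(u)$ uniformly in $U$.

In the static model, $u_{j^*}\le u+1$. In the adaptive model, $b(u+1)-b(u_{j^*})$ is uniform on $[0,1)$, and

$$u+1-u_{j^*}\ge h_{j^*}\big(b(u+1)-b(u_{j^*})\big).$$

Averaging over $U$ gives $\mathbb Eu_{j^*}\le u-(\frac12-o(1))h(u)$.

In both models, the averaged numerator is therefore at most

$$u+(\kappa-\lambda+6\epsilon)h(u)\le u+\theta h(u).$$

Multiplying by $\Delta_i$ and summing proves (6) beyond an instance-independent horizon. Smaller horizons are absorbed in $A_0$. It remains to prove the four lemmas.

Let $H_j=\lceil24V_+u_j/\Delta^2\rceil$. Since $u_{j+1}-u_j\ge1$,

$$\sum_jH_j^pe^{-qh_j}\le C\Delta^{-2p}\qquad\text{whenever }k(h)>(p+2)/q.\tag{8}$$

We use (8) for finitely many positive pairs $(p,q)$, none of which depends on $h$. These pairs determine $k_0$.

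Let $\mathcal A_j$ be the event that all of the following hold:

- $|y_j-\mu_{a_{j-1}}|\le e^{-u_j/3}$;
- if $L_j>0$, every review mean in epoch $j$ is within $r_j$ of its arm's true mean;
- for all $n\ge H_j$, we have $\widehat\mu_{1,n}\ge\mu_1-\Delta/2$ and $\widehat\mu_{i,n}\le\mu_i+\Delta/2$ for $i\ge2$.

By (2), (4) and the maximal inequality, $\mathbb P(\mathcal A_j^c)\le Ce^{-3u_j}$.

The function $\mathrm{kl}_+$ is Lipschitz on $J^2$, and $n_{i,j}\le P_j$. On $\mathcal A_j$ we therefore have

$$\big|Z_{i,j}-n_{i,j}\,\mathrm{kl}_+([\widehat\mu_{i,n_{i,j}}],\mu_{a_{j-1}})\big|\le1.\tag{9}$$

On the same event, (2) gives

$$n\,\mathrm{kl}_+([\widehat\mu_{i,n}],\mu_1)\ge3u_j\qquad(i\ge2,\ n\ge H_j).\tag{10}$$

**Lemma 1.** *$\sum_j\mathbb P(a_j\ne1)\le\mathrm{poly}$ and $Q\le\mathrm{poly}\cdot e^\Psi$.*

*Proof.* On $\mathcal A_j$, a review can switch only to a strictly better arm. If $L_j>4H_j$, then $4r_j<\Delta$, and the review ends with $a_j=1$.

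Thus, on $\mathcal A_j$, the event $a_j\ne1$ implies both $a_{j-1}\ne1$ and $L_{1,j}\le4H_j$. By (9), the count $n=n_{1,j}$ then satisfies

$$n\,\mathrm{kl}_+([\widehat\mu_{1,n}],\mu_{a_{j-1}})\ge z_j:=w_j-\epsilon h_j-\sigma^{-1}\log(4H_j)-1.$$

If $z_j>0$, this forces $\widehat\mu_{1,n}<\mu_1-\Delta$, so $n<H_j$. Moreover, (3) gives $n\,\mathrm{kl}([\widehat\mu_{1,n}],\mu_1)\ge(1+\gamma(J)\Delta)z_j$. A union bound over $n$ yields

$$\mathbb P(a_j\ne1)\le2H_je^{-(1+\gamma(J)\Delta)z_j}+Ce^{-3u_j}.\tag{11}$$

This bound is trivial when $z_j\le0$. Since $w_j-\epsilon h_j\ge u_j/2$, summing it proves the first claim.

For the second claim, use $u_{j+1}\le u_j+(s+\epsilon)h_j$ and $\gamma(J)(w_j-\epsilon h_j)\ge\gamma u_j/(1+\epsilon')$. With $p=(1+\gamma|I|)(1+\sigma^{-1})$,

$$\begin{aligned}u_{j+1}-(1+\gamma(J)\Delta)z_j&\le(\lambda-2\epsilon)h_j-\frac{\gamma\Delta u_j}{1+\epsilon'}+p\log(4H_j)\\&\le\Psi-\epsilon h_j+p\log(4H_j).\end{aligned}$$

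The last step uses $\lambda h_j-\gamma\Delta u_j\le\Psi$, $\Psi\ge0$ and $\lambda\epsilon'\le\epsilon$. Multiply (11) by $T_{j+1}$ and apply (8). ∎

Let $j_1\ge j_0+2$ be the least index such that $e^{\sigma u_j/3}\ge H_j$ for all $j\ge j_1$. This inequality holds once $u_j$ exceeds a fixed multiple of $\log(2+1/\Delta)$, so $T_{j_1}\le\mathrm{poly}$. Also $H_j\le P_j$ for $j\ge j_1$.

Define $\mathcal E_j=\mathcal A_{j-1}\cap\mathcal A_j\cap\{a_{j-2}=a_{j-1}=1\}$. Since $P_{j+1}\le T_{j-1}$, Lemma 1 gives

$$\sum_{j\ge j_1}\mathbb P(\mathcal E_j^c)\le\mathrm{poly},\qquad\sum_{j\ge j_1}P_{j+1}\mathbb P(\mathcal E_j^c)\le\mathrm{poly}\cdot e^\Psi.\tag{12}$$

Fix $i\ge2$. Let $d,\ell_n,W_n$ be as in Proposition 1 for the probes of arm $i$, with $(x,y)=(\mu_i,\mu_1)$. Let $\mathcal R_j(z)$ be the event (5) with $N=H_j$.

**Lemma 2.** *Let $j\ge j_1$ and $0\le z\le\eta u_j$. On $\mathcal E_j\cap\mathcal R_j(z)$:*

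*(a) $D_{i,j}\le z+\epsilon h_j/2$;*

*(b) if arm $i$ was not flagged in epoch $j-1$ and $n_{i,j}>n_{i,j-1}$, then $\max_{k\le n_{i,j}}W_k\le w_j+3z+\epsilon h_j/2$.*

*Proof.* Write $m=n_{i,j-1}$, $n=n_{i,j}$ and $Z=Z_{i,j-1}$. By (9), $|Z-\ell_m|\le1$ and $|Z_{i,j}-\ell_n|\le1$.

If $Z\ge w_j$, then $n=m$ and $D_{i,j}\le2$, so both claims hold. Assume now that $Z<w_j$. Then (10) gives $m<H_j$, and (5) gives

$$|Z-md|\le\eta md+\eta u_j+1.\tag{13}$$

*Case 1: arm $i$ was not flagged.* The number $g=w_j-Z$ lies in $(0,3h_j]$, by (7) and $\epsilon\le1/2$. Thus $Z\sim u_j$, and (13) implies $|md/Z-1|\le4\eta$.

It follows that $mw_j/Z\le2u_j/d<H_j$. So the cap $P_j$ is inactive, $n<H_j$, and $n-m=\lfloor mg/Z\rfloor$. Hence $|(n-m)d-g|\le4\eta g+d$, and (5) yields

$$|\ell_n-w_j|\le z+6\eta g+C\le z+\epsilon h_j/2-1.$$

This proves (a). For $k\le n$, (5) also gives $W_k\le\ell_k+z\le\ell_n+2z$, which proves (b).

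*Case 2: arm $i$ was flagged.* If $n\ge H_j$, then (10) gives $D_{i,j}<0$. Otherwise the cap is inactive and $n=L_{i,j-1}m$.

In that case $Z>u_j/2$, since $Z\le u_j/2$ would give $n\ge e^{\sigma u_j/3}\ge H_j$. By (13), $md\ge u_j/4$. Therefore

$$\ell_n\ge(1-\eta)e^{\sigma\epsilon h_{j-1}}u_j/4-z\ge3u_j,$$

and again $D_{i,j}<0$. ∎

**Lemma 3.** *$\sum_j\mathbb P(L_j>0)\le\mathrm{poly}$ and $\sum_j\mathbb EL_j\le\mathrm{poly}\cdot e^\Psi$.*

*Proof.* Let $j\ge j_1$ and $\epsilon h_j\le t\le2u_j$. Apply Lemma 2(a) with $z=\eta t/2$, for which $z+\epsilon h_j/2\le t$. Proposition 1 gives

$$\mathbb P(\mathcal E_j,\ D_{i,j}>t)\le CH_j^2e^{-2\sigma t}.$$

Since $D_{i,j}\le2u_j$ always, integrating this tail gives

$$\mathbb E[L_{i,j}\mathbb 1(\mathcal E_j)]\le CH_j^2e^{-\sigma\epsilon h_j}.\tag{14}$$

By (8), the sum of these terms over $i$ and $j$ is at most $\mathrm{poly}$. Outside $\mathcal E_j$, use $L_j\le P_j$ and (12). Epochs before $j_1$ contribute at most $T_{j_1}$ to either sum. ∎

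**Lemma 4.** *For $i\ge2$ and $j\ge j_0$, $\mathbb En_{i,j}\le(w_j+\epsilon h_j)/d_i+\mathrm{poly}\cdot e^\Psi$.*

*Proof.* Let $\tau_k=\min\{n:W_n>w_k+\epsilon h_k\}$, which is nondecreasing in $k$.

Lorden's (1970) inequality states that a random walk with i.i.d. increments of mean $d>0$ first exceeds any level $w\ge0$ with expected overshoot at most $\mathbb E[W_1^2]/d$. With Wald's identity and (2), this gives

$$\mathbb E\tau_j\le(w_j+\epsilon h_j)/d+\mathrm{poly}.$$

Considering the last increase of the probe count, we obtain

$$n_{i,j}\le P_{j_1}+\tau_j+\sum_{k>j_1}S_k,\qquad S_k=n_{i,k}\,\mathbb 1\big(n_{i,k}>\max\{n_{i,k-1},\tau_k\}\big).$$

On $\mathcal E_{k-1}\cap\mathcal E_k$, an increase requires $Z_{i,k-1}<w_k$, and hence $n_{i,k-1}<H_k$ by (9) and (10). If the arm was flagged in epoch $k-1$, then $S_k\le H_kL_{i,k-1}$. If it was not, then $S_k\le2H_k$, and Lemma 2(b) shows that $S_k=0$ on $\mathcal R_k(\eta h_k)$. By (14) and Proposition 1,

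$$\mathbb ES_k\le P_k\big(\mathbb P(\mathcal E_{k-1}^c)+\mathbb P(\mathcal E_k^c)\big)+CH_k^3\big(e^{-\sigma\epsilon h_k/2}+e^{-c_0\eta h_k}\big).$$

Summing with (8) and (12) proves the lemma and completes the proof of Theorem 2. ∎

## 6 Conclusion

For means in a known compact interval, the parameter $\alpha$ in the budget $\log\log T\cdot\mathrm{ilog}^\alpha T$ is exactly the height of the tower in the best finite-time Lai–Robbins bound. Adaptive grids divide the top of the tower by four and leave its height unchanged. We have not decided the boundary case $\theta+\lambda=\kappa$, nor optimized the dependence on $K$ or the degrees of the polynomials.

## A Proof of Proposition 1

A centered increment of $W$ equals $\zeta(X-x)$, where $X$ is a reward and $\zeta=\xi(x)-\xi(y)$. By (2), $\zeta^2\le Cd$.

Since $I$ lies in the interior of $J$, there is a uniform $t_0>0$ such that $\xi(x)+t\zeta\in\xi(J)$ for $|t|\le t_0$. For such $t$,

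$$\log\mathbb Ee^{t(W_1-d)}\le V_+t^2\zeta^2/2\le C_1t^2d.$$

Take $t=\min\{t_0,\eta/C_1\}$. Chernoff's bound gives

$$\mathbb P\big(|W_n-W_m-(n-m)d|>\eta(n-m)d+z'\big)\le2e^{-tz'}.$$

Exclude these events for $0\le m<n\le N$, together with the events $n\,\mathrm{kl}([\widehat\mu_n],x)>z'$ for $n\le N$. By (4), the excluded probability is at most $4N^2e^{-\min(t,1)z'}$. There are now three cases.

- If $\widehat\mu_n\in J$ and $\widehat\mu_n\le y$, then $\ell_n-W_n=n\,\mathrm{kl}(\widehat\mu_n,x)\in[0,z']$.
- If $\widehat\mu_n>y$, then $\ell_n=0$ and $-z'\le W_n\le0$.
- If $\widehat\mu_n<\min J$, then $n\,\mathrm{kl}(\min J,x)\le z'$. Hence $n\le Cz'$, and both $\ell_n$ and $|W_n|$ are at most $Cz'$.

Thus $|\ell_n-W_n|\le C_2z'$ in every case. Taking $z'=z/(1+2C_2)$ proves (5). ∎

## B Proof of the Lower Bound

The regret bound on $\nu$ limits the evidence collected there. The bound on nearly tied instances requires enough evidence to cover the whole current batch. On a static grid it must cover the next batch as well, because $\mathcal O(\log T)$ further samples cannot resolve a near tie.

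**The instances.** Put $\rho=\theta+\lambda$ and $\epsilon=(\kappa-\rho)/10$. By continuity, we can choose $x<y<\max I$ in $I$ such that

$$\gamma':=\partial_y\log\mathrm{kl}(x,y)\qquad\text{satisfies}\qquad\lambda\gamma'/\gamma\le\lambda+\epsilon.$$

Let $\nu=(y,x,\dots,x)$, $d=\mathrm{kl}(x,y)$ and $k_0=(2M+2)/\epsilon$. Assume (b) and (c). We will show that (a) fails. Unmarked probabilities and expectations refer to $\nu$.

Fix a large real $v$. Write $T(v)=\lceil e^v\rceil$, $h=h(v)$, and

$$\delta=\frac{\lambda h'(v)}\gamma+\frac1v,\qquad\phi=\lambda\big(h-vh'(v)\big).$$

Then $1/v\le\delta=\mathcal O(h/v)$. Concavity gives $0\le\Psi_\lambda(\delta)\le\phi$.

By (b), some arm $i\ge2$, which may depend on $v$, satisfies

$$\mathbb EN_i(T(v))\le(v+\theta h+o(h))/d.\tag{15}$$

Condition (b) also gives $\mathbb EN_i(T(v'))\le Cv$ for every $v'\in[v,v+2h]$.

Obtain $\nu^\pm$ from $\nu$ by changing the mean of arm $i$ to $y\pm\delta$. For large $v$, both are instances with smallest gap $\delta$. Arm $i$ is optimal in $\nu^+$ and suboptimal in $\nu^-$.

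For $v'\in[v,v+2h]$, let $E_{v'}=\{N_i(T(v'))\le T(v')/2\}$. Condition (c) and Markov's inequality give

$$\max\{\mathbb P_{\nu^+}(E_{v'}),\,\mathbb P_{\nu^-}(E_{v'}^c)\}\le Cv^{2M+1}e^{\phi-v'}\le e^{\phi+\epsilon h-v'}.\tag{16}$$

**Available evidence.** Let $\mathcal G(v')$ be generated by the seed and the batches that end strictly before round $T(v')$. The start of the batch containing $T(v')$ is a bounded stopping time, because the length of each batch is chosen when it starts. All actions through round $T(v')$ are $\mathcal G(v')$-measurable, so $E_{v'}\in\mathcal G(v')$.

Let $Y^\pm(v')$ be the log-likelihood ratio of $\nu$ to $\nu^\pm$ on $\mathcal G(v')$, and put

$$X(v')=Y^+(v')-v+\phi+\epsilon h.$$

We have $\mathrm{kl}(x,y+\delta)=d\,(1+(\gamma'+o(1))\delta)$. Wald's identity and (15) therefore give

$$\mathbb EY^+(v)\le v+\theta h+\gamma'\delta v+o(h)\le v+(\theta+2\epsilon)h+\lambda vh'(v).$$

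Adding $\phi$ cancels the derivative term, so

$$\mathbb EX(v)\le(\rho+3\epsilon)h.\tag{17}$$

**Required evidence.** Let $z\ge0$. Change measure on $E_{v'}$ using (16), and bound $\mathbb P(E_{v'}^c)$ by Markov's inequality. This gives

$$\mathbb P\big(X(v')\le v'-v-z\big)\le e^{-z}+Cve^{-v}.$$

The same probability is at most $e^{v'-z}$, because $\mathbb Ee^{-Y^+(v')}=1$. Integrate the first bound over $z\le v'$ and the second over $z>v'$. For large $v$ we obtain

$$\mathbb E\big(v'-v-X(v')\big)_+\le3\qquad(v\le v'\le v+2h).\tag{18}$$

**Adaptive grids.** Here $\rho=\frac12-10\epsilon$. Let $t(v)$ be the end of the batch containing $T(v)$, and put $r(v)=\log t(v)-v\ge0$.

Consider the points $v_k=v+k\epsilon h$ for integers $0\le k\le1/\epsilon$. If $k\epsilon h\le r(v)$, then $T(v_k)$ lies in the same batch as $T(v)$, so $X(v_k)=X(v)$. Choosing the largest such $k$ gives

$$X(v)\ge\min\{r(v),h\}-\epsilon h-\sum_k\big(k\epsilon h-X(v_k)\big)_+.$$

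By (17) and (18), $\mathbb E\min\{r(v),h\}\le(\rho+5\epsilon)h$ for all $v$ beyond some $v_*$.

Put $q(v)=\min\{b(\log t(v))-b(v),1\}$. Since the mesh is nondecreasing, $q(v)\le\min\{r(v)/h,1\}$. Hence $\mathbb Eq(v)\le\frac12-5\epsilon$ for $v\ge v_*$.

On the set of $v$ belonging to a single batch, $t(v)$ is constant. The integral of $1-q(v)$ over that set, with respect to $db(v)$, is therefore at most $\int_0^1(1-z)\,dz=\frac12$. Summing over batches and taking expectations gives

$$\mathbb EB_T\ge2\int_{v_*}^{\log T}(1-\mathbb Eq(v))\,db(v)\ge(1+10\epsilon)\big(b(\log T)-b(v_*)\big).$$

So (a) fails.

**Static grids.** Here $\rho=2-10\epsilon$. Let $v'=v+(2-\epsilon)h$. We claim that $[T(v),T(v'))$ contains at least two grid points for all large $v$.

Suppose it contains at most one. Then $\mathcal G(v')$ adds at most one batch of rewards to $\mathcal G(v)$. The number $n$ of added rewards from arm $i$ is $\mathcal G(v)$-measurable, and $\mathbb En\le Cv$.

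We next show that $\mathbb Ee^{Y^-(v)-Y^+(v)}\le1$. Put $\zeta=\xi(y+\delta)-\xi(y-\delta)>0$. Under mean $x$, the expectation of a single factor $p_{y+\delta}/p_{y-\delta}$ has logarithm

$$\big[\psi(\xi(x)+\zeta)-\psi(\xi(x))\big]-\big[\psi(\xi(y-\delta)+\zeta)-\psi(\xi(y-\delta))\big].$$

This is nonpositive, since $\psi$ is convex and $x<y-\delta$. The product of these factors is a supermartingale, and optional stopping gives the bound.

By (17) and (18), $\mathbb EX(v)_+\le(2-6\epsilon)h$. Thus $X(v)\le(2-3\epsilon)h$ with probability at least $3\epsilon/2$. Two more applications of Markov's inequality show that, for a large constant $C'$, the event

$$F=\{X(v)\le(2-3\epsilon)h,\ \ n\le C'v,\ \ Y^-(v)\le Y^+(v)+C'\}\in\mathcal G(v)$$

has probability at least $\epsilon$. On $F$,

$$Y^\pm(v)\le v'-\phi-3\epsilon h+C'.\tag{19}$$

Given a history in $F$, the divergence between the laws of the added rewards under $\nu^+$ and $\nu^-$ is

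$$n\,\mathrm{kl}(y+\delta,y-\delta)=\mathcal O(v\delta^2)=\mathcal O(h^2/v)=o(h).$$

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for any event $E$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Apply it conditionally on $\mathcal G(v)$, then change measure on $F$ using (19). This gives

$$\mathbb P_{\nu^+}(E_{v'})+\mathbb P_{\nu^-}(E_{v'}^c)\ge e^{\phi+3\epsilon h-v'-o(h)}.$$

This contradicts (16) and proves the claim.

Finally, start from a large $v_0$ and set $v_{k+1}=v_k+(2-\epsilon)h(v_k)$. Each step increases $b$ by at most $2-\epsilon$ and passes at least two grid points. Hence

$$\liminf_{T\to\infty}\frac{B_T}{b(\log T)}\ge\frac2{2-\epsilon}>1,$$

and (a) fails. ∎

## C Proof of Corollary 4

We specify each mesh for large $u$ and extend it to the left along a tangent line. In each case $h(u)-uh'(u)\to\infty$, so the extension can be chosen to stay above $1$.

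**(i)** Let $g(u)=c\,\mathrm{ilog}^{\alpha-1}u$ and $h(u)=u/g(u)$. Since $ug''/g'\to-1$ and $ug'/g\to0$, we have $h''=(-1+o(1))g'/g^2<0$. So $h$ defines a mesh, and $k(h)=\infty$. For $\alpha\ge3$, we have $b(u)\sim g(u)\log u$, and therefore $b(\log T)\sim\bar B(T)$.

Fix $\lambda>0$ and $\varepsilon\in(0,1)$. For small $\delta$, the expression $\lambda h(u)-\gamma\delta u$ is nonpositive once $g(u)\ge\lambda/(\gamma\delta)$. At $u=g^{-1}((1-\varepsilon)\lambda/(\gamma\delta))$, it is at least $\varepsilon\gamma\delta u$. Thus

$$\varepsilon\gamma\delta\,g^{-1}\Big(\frac{(1-\varepsilon)\lambda}{\gamma\delta}\Big)\le\Psi_\lambda(\delta)\le g^{-1}\Big(\frac\lambda{\gamma\delta}\Big).$$

It follows that, for any fixed $A_0>0$ and $M\ge0$,

$$\mathrm{ilog}^\alpha\big(A_0\delta^{-M}e^{\Psi_\lambda(\delta)}\big)\sim\frac{\lambda}{c\gamma\delta}.$$

Theorem 2, with $\theta=0$ and $\lambda\downarrow\kappa$, shows that the infimum is at most $\kappa/(c\gamma)$.

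Suppose an algorithm meeting the budget had a smaller limit superior. Then $A(\delta)\le e^{\Psi_\lambda(\delta)}$ for some $\lambda<\kappa$ and all small $\delta$. Since $A$ is nonincreasing, (6) would hold with $\theta=0$. This contradicts Theorem 3.

**(ii)** Take $h(u)=u^{1-\beta}/\beta$, so that $b(u)\sim u^\beta$. For small $\delta$, direct maximization gives

$$\Psi_\lambda(\delta)=\lambda^{1/\beta}\Big(\frac{1-\beta}{\beta\gamma\delta}\Big)^{(1-\beta)/\beta}.$$

Apply Theorems 2 and 3 as in (i).

**(iii)** Take $h(u)=k\log u$. Then $k(h)=k$, $b(u)\sim u/(k\log u)$, and $\Psi_3(\delta)=\mathcal O(\log(2+1/\delta))$. Theorem 2, with $\theta=0$, $\lambda=3$ and $k>\max\{k_0,1/c\}$, gives the static algorithm.

Conversely, an algorithm with a polynomial additive term satisfies (b) and (c) of Theorem 3 with $\theta=\lambda=0$ and some $M$. For $k>k_0$, condition (a) must therefore fail. This gives $\mathbb E_\nu B_T=\Omega(\log T/\log\log T)$. ∎
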